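\documentclass[aps,prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{mathrsfs}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eo}{\mathcal{E}_{\rm opt}}
\newcommand{\SW}{\mathrm{SWAP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exchange gates in weak $1/f^\alpha$ noise with ideal single-qubit control:\\
global bounds and the exact optimum for $1/f$ noise at unlimited bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Charge noise makes the exchange coupling of two spin qubits fluctuate in proportion to its value. Khromets and Baugh showed that, in stationary $1/f^\alpha$ noise, the best single exchange pulse for a $\SW^k$ gate follows a beta distribution. Here, we minimize the infidelity of every two-qubit gate over all protocols that combine exchange with ideal, arbitrarily fast single-qubit rotations. We keep their approximations: leading order in the noise, no high-frequency cutoff, and a gate much shorter than the inverse low-frequency cutoff. For $0<\alpha\le1/2$, we prove that no protocol improves on the beta envelope. For $\alpha=1$, we find the exact infimum for every gate. For $\SW^k$ with $0\le k\le1$, the beta-pulse factor $Lk^2$, where $L$ is logarithmic in the cutoff, is optimal when $k\le1/L$ and drops to $2k-1/L$ otherwise. For $1/2<\alpha<1$, we determine the optimum within an absolute constant factor. For $1<\alpha<2$ and a large bound $J_{\max}$ on the exchange, the optimum for each nonlocal gate is of order $J_{\max}^{1-\alpha}$.
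\end{abstract}

\maketitle

\textit{Introduction.---}Two-qubit gates between spins in quantum dots are driven by the exchange interaction $J$, which depends almost exponentially on a control voltage. Voltage and charge fluctuations therefore multiply $J$ by a random factor, typically with a $1/f^\alpha$ spectrum. Khromets and Baugh~\cite{KB} minimized the resulting leading-order infidelity of a $\SW^k$ gate over the shape of $J(t)$. For stationary noise with $0<\alpha<2$, they found the symmetric beta density with parameter $1-\alpha/2$, which is also the classical equilibrium density of an interval~\cite{PS}. In that problem, the Hamiltonians at different times commute. A processor can also rotate each spin during the gate, and the minimization then ceases to be convex.

Such rotations are known to help. Composite sequences cancel a static amplitude error in one-qubit gates~\cite{Cummins} and two-qubit gates~\cite{Jones,Hill,GK}. The cancellation can be read as the closure of an error curve, as in the geometric formalism~\cite{Zeng}. Filter functions~\cite{Green} give the response of a specified protocol to colored noise, and have been used to compare composite pulses~\cite{Kab} and entangling gates~\cite{Tang}. Trout \textit{et al.}~\cite{Trout} obtained provably optimal single-axis controls for correlated amplitude noise. They found regimes in which these beat two standard composite sequences. Among impossibility results, Stanek \textit{et al.}~\cite{Stanek} proved that two leading error terms under Ornstein--Uhlenbeck dephasing cannot vanish together, and Zeng and Deng~\cite{ZD} bounded the duration of robust gates. To our knowledge, the least infidelity over all protocols in multiplicative $1/f^\alpha$ noise has not been determined.

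In this Letter, we treat this problem for every two-qubit gate, in the noise model of Ref.~\cite{KB} and with ideal single-qubit control. For $\alpha\le1/2$, we extend the optimality of the beta shape from single pulses to all protocols. For $\alpha=1$, we find the exact optimum, which stays bounded as the low-frequency cutoff is removed, whereas the beta-pulse value diverges. For the other exponents in $(0,2)$, we give upper and lower bounds of matching order, with a large finite bound on $J$ when $\alpha>1$.

\textit{Gate fidelity with local control.---}Consider two spins, without ancillas or measurements, with the Hamiltonian
\begin{equation}
H(t)=\tfrac14J(t)\,e^{\varkappa\tilde v(t)}\,\vec\sigma_1\cdot\vec\sigma_2+H_{\rm loc}(t),\qquad 0\le t\le T .
\end{equation}
Here $J\ge0$, and $\tilde v$ is a zero-mean noise with auto-correlation $R$. The term $H_{\rm loc}$ is noiseless and unrestricted. Its propagator $K$ may be any measurable path in $SU(2)\otimes SU(2)$, so instantaneous rotations are allowed. We call $(J,K)$ a protocol and use the normalized time $\tau=t/T$.

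We work in the magic Bell basis~\cite{Makhlin,KC}. In this basis, $SU(2)\otimes SU(2)=SO(4)$ and all $\sigma_a\otimes\sigma_a$ are diagonal. The operator $\vec\sigma_1\cdot\vec\sigma_2/4$ equals $1/4$ minus the singlet projector. Hence the noiseless propagator is $KW$, where
\begin{equation}\label{h}
W'=-ihW,\qquad W(0)=1,\qquad h=(TJ/\hbar)\left(\tfrac14-ee^T\right),
\end{equation}
and $e(\tau)\in\mathbb R^4$ is a freely chosen unit vector. The protocol implements $G\in SU(4)$ if $W(1)$ equals $G$ up to a global phase and local unitaries on both sides. With $X=W^\dagger hW$ and $Q=W^TW$, we have
\begin{equation}\label{WQ}
W'=-iWX,\qquad Q'=-2iQX=-2iX^TQ .
\end{equation}
The noisy propagator differs from the ideal one by the time-ordered exponential of $-i(e^{\varkappa\tilde v}-1)X$. As in Ref.~\cite{KB}, the fidelity is a quarter of the modulus of its trace. Since $X$ is traceless, the average infidelity to second order in $\tilde v$ is
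\begin{equation}\label{F}
\langle\mathscr F\rangle=\frac{\varkappa^2}{8}(X,\hat RX),\qquad
(X,\hat RX)=\int_0^1\!\!\int_0^1R(\tau_1,\tau_2)\tr[X(\tau_1)X(\tau_2)]\,d\tau_1d\tau_2 .
\end{equation}
For $K\equiv1$, this is Eq.~(3) of Ref.~\cite{KB}. All our results concern the functional~\eqref{F}.

We write $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_1$ for the Hilbert--Schmidt and trace norms. A traceless Hermitian function $X$ is \emph{admissible} if it is integrable and $\iint|R|\,\|X(\tau_1)\|\,\|X(\tau_2)\|<\infty$. We consider protocols with admissible $X$. These include the beta pulse and all protocols with bounded $J$.

\textit{Stationary noise.---}Let $P_0$ be the noise level, $f_{\min}$ the low-frequency cutoff, and $\theta=2\pi f_{\min}T$. We use the kernel for which the beta shape was derived~\cite{KB}:
\begin{equation}\label{R}
R=4P_0f_{\min}^{1-\alpha}\sin\frac{\pi\alpha}{2}\times
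\begin{cases}
[\Gamma(2-\alpha)z^{\alpha-1}-1]/(1-\alpha),&\alpha\ne1,\\
-\gamma_E-\ln z,&\alpha=1,
\end{cases}
\end{equation}
where $z=\theta|\tau_1-\tau_2|$ and $\gamma_E$ is Euler's constant. It describes an ensemble of two-level fluctuators when $\theta\ll1$ and the high-frequency cutoff $f_{\max}$ is infinite. Put $\epsilon=1-\alpha$ and
\begin{equation}
S(\tau)=\frac{[\tau(1-\tau)]^{-\alpha/2}}{B_\alpha},\qquad
B_\alpha=B\!\left(1-\tfrac\alpha2,1-\tfrac\alpha2\right),\qquad
\mu=\frac{4\pi P_0\Gamma(2-\alpha)(2\pi T)^{\alpha-1}}{B_\alpha}.
\end{equation}
The beta density $S$ has the constant potential $\hat RS=\mu L$~\cite{PS,KB}, where
\begin{equation}
L=\frac1\epsilon\left[1-\frac{B_\alpha\sin(\pi\alpha/2)}{\pi\Gamma(2-\alpha)}\,\theta^{\epsilon}\right]\quad(\alpha\neq1),\qquad
L=\ln\frac4\theta-\gamma_E\quad(\alpha=1).
\end{equation}
We assume $L\ge1$, which holds for small $\theta$. For $\alpha\le1$, we then have $\epsilon\le1/L\le1$.

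Define the \emph{cost} $\E[X]=(X,\hat RX)/\mu$, so that $\langle\mathscr F\rangle=\varkappa^2\mu\,\E/8$. Write $X=SM+X^\circ$ with $M=\int X$. The cross term vanishes because $\hat RS$ is constant, and the Fourier transform of the kernel gives
\begin{equation}\label{Fourier}
\E[X]=L\|M\|^2+\frac{B_\alpha}{2\pi\Gamma(2-\alpha)}\int_{\mathbb R}\frac{\|\widehat{X^\circ}(\omega)\|^2}{|\omega|^{\alpha}}\,d\omega,
\qquad \widehat X(\omega)=\int Xe^{-i\omega\tau}d\tau .
\end{equation}

For $\alpha\le1$, the cost is also diagonal in the polynomials $p_j$ orthonormal with weight $S$, which are shifted Gegenbauer polynomials. For $\alpha<1$, the P\'olya--Szeg\H{o} relation~\cite{PS} states that
\[
\int_0^1\frac{[s(1-s)]^{-\alpha/2}}{|\tau-s|^{\epsilon}}\,p_j(s)\,ds=\frac{\pi}{\sin(\pi\alpha/2)}\,\frac{\Gamma(j+\epsilon)}{j!\,\Gamma(\epsilon)}\,p_j(\tau).
\]
For $\alpha=1$, one has $-\ln|\tau-s|=\ln4+\sum_{j\ge1}p_j(\tau)p_j(s)/j$ [Eq.~(B4) of Ref.~\cite{KB}]. Thus, if $X/S=\sum_jX_jp_j$ belongs to $L^2(S\,d\tau)$, then
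\begin{equation}\label{diag}
\E[X]=\sum_{j\ge0}\frac{\|X_j\|^2}{\lambda_j},\qquad \lambda_0=\frac1L,\qquad
\lambda_j=\frac{j!\,\Gamma(1+\epsilon)}{\Gamma(j+\epsilon)}\quad(j\ge1).
\end{equation}

\textit{Minimization problem.---}Up to a phase and local unitaries, every gate $G$ equals $\exp(-i\sum_ac_a\sigma_a\otimes\sigma_a)$ with all $|c_a|\le\pi/4$~\cite{KC,KBG}. In a suitably ordered basis, this matrix is $e^{-i\diag\phi}$, with
\begin{equation}\label{phi}
\phi=(c_1+c_2-c_3,\ c_1-c_2+c_3,\ -c_1+c_2+c_3,\ -c_1-c_2-c_3).
\end{equation}
The spread $w=\max_a\phi_a-\min_a\phi_a$ is at most $\pi$. For $\SW^k$ with $0\le k\le1$, we have $\phi=\frac{\pi k}4(1,1,1,-3)$ and $w=\pi k$. We call $X=S\diag\phi$ the \emph{beta envelope}. Its cost is $L|\phi|_2^2$, and for $\SW^k$ it is the pulse of Ref.~\cite{KB}.

Let $\Eo$ be the infimum of the cost over all protocols implementing $G$. For $0<\alpha\le1$, define
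\begin{equation}\label{H}
\mathcal H(\phi)=\min_{\psi}\left\{L|\psi|_2^2+b_\alpha|\phi-\psi|_1\right\},\qquad
b_\alpha=\frac{2-\alpha}{\alpha}\left(\frac1Z+\frac{\epsilon}{10}\right)^{-1}.
\end{equation}
Here $\psi$ ranges over the zero-sum vectors in $\mathbb R^4$, and $Z=2^\epsilon B_\alpha=B(\frac12,1-\frac\alpha2)$. In particular, $b_1=\pi$.

\medskip\noindent\textbf{Theorem.} \textit{For the kernel~\eqref{R} with $L\ge1$, and for every two-qubit gate $G$, the following hold.}

\textit{(a) Let $0<\alpha\le1$. Then $\Eo\ge\mathcal H(\phi)$. If $Lw\le b_\alpha$, then $\Eo=L|\phi|_2^2$, the cost of the beta envelope. This condition holds for all gates when $\alpha\le1/2$. When $\alpha\le2/3$, it holds for all gates with $w\le\pi/2$, including CNOT and $\sqrt{\SW}$.}

\textit{(b) Let $\alpha=1$. Then $\Eo=\mathcal H(\phi)$. For $\SW^k$ with $0\le k\le1$,}
\begin{equation}\label{main}
\inf\langle\mathscr F\rangle=\frac{3\pi^2}{8}\varkappa^2P_0\times
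\begin{cases}Lk^2,&k\le1/L,\\ 2k-1/L,&k\ge1/L.\end{cases}
\end{equation}

\textit{(c) Let $1/2<\alpha<1$. Then $\Eo$ lies between two positive absolute multiples of $\min\{L|\phi|_1^2,|\phi|_1\}$.}

\textit{(d) Let $1<\alpha<2$. Then $\Eo=0$. Suppose further that $\phi\ne0$, restrict to $J\le J_{\max}$, and put $\Omega=TJ_{\max}/\hbar$. There is a constant $C=C(\alpha,G)$ such that, for $\Omega\ge C$, the restricted infimum lies between $C^{-1}\Omega^{1-\alpha}$ and $C\Omega^{1-\alpha}$.}
\medskip

We prove (a) and (b) below, and (c) and (d) in Appendices~B and~C. Two lemmas, proved in Appendix~A, adapt standard tools of time-optimal two-qubit control~\cite{KBG,VHC}.

For $U\in SU(4)$, let $\Theta(U)$ be the set of zero-sum $\psi\in\mathbb R^4$ such that the numbers $e^{-2i\psi_a}$ are the eigenvalues of $U^TU$ or of $-U^TU$. In particular, $\phi\in\Theta(G)$.

\medskip\noindent\textbf{Lemma 1.} \textit{(i) The distance $D(U)=\min_{\chi\in\Theta(G)}|\chi-\psi|_1$ is the same for all $\psi\in\Theta(U)$.}

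\textit{(ii) If $\psi\in\Theta(U)$ and $M$ is traceless Hermitian, some $\tilde\psi\in\Theta(e^{-iM}U)$ satisfies $|\tilde\psi-\psi|_p\le\|M\|_p$ for $p=1,2$. Hence $|D(e^{-iM}U)-D(U)|\le\|M\|_1$.}

\textit{(iii) Every convex, even, permutation-invariant function attains its minimum over $\Theta(G)$ at $\phi$.}

\medskip\noindent\textbf{Lemma 2.} \textit{Let $Q$ be an absolutely continuous path of symmetric matrices in $SU(4)$ from $1$ to $e^{-2i\diag\phi}$. Suppose that $X=\frac i2Q^{-1}Q'$ is admissible. Then there are protocols that implement $G$ exactly, satisfy $TJ/\hbar\le8(1+\|X\|)$, and have costs converging to $\E[X]$.}
\medskip

\textit{Lower bound.---}We prove more than (a) requires, by allowing functions $X$ that need not come from exchange.

\medskip\noindent\textbf{Proposition.} \textit{Let $0<\alpha\le1$ and $L\ge1$. Let $X$ be admissible, and let $W'=-iWX$ with $W(0)=1$. If $W(1)$ equals $G$ up to a phase and local unitaries, then $\E[X]\ge\mathcal H(\phi)$.}
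\medskip

Fix $0<b<b_\alpha$, and replace the endpoint constraint by a penalty:
\begin{equation}
\Lambda[X]=\E[X]+b\,D(W(1)).
\end{equation}
Let $\mathcal H_b$ be the function~\eqref{H} with $b$ in place of $b_\alpha$. It suffices to prove $\Lambda[X]\ge\mathcal H_b(\phi)$ for all admissible $X$, and then let $b\to b_\alpha$.

We first reduce to finitely many modes. The endpoint $W(1)$ is continuous in $X\in L^1$. By truncation and dominated convergence, we may take $X$ bounded. The partial sums $S\sum_{j\le N}X_jp_j$ then converge to $X$ in $L^1$, and their costs converge by Eq.~\eqref{diag}. It is therefore enough to work in the space of such sums, for each $N\ge2/\alpha$. On this space $\Lambda$ is continuous and coercive. Let $X$ be a minimizer.

A variation $X+s\Xi$ changes $W(1)$ into $e^{-isM+O(s^2)}W(1)$, where $M=\int W\Xi W^\dagger d\tau$. Minimality and Lemma~1(ii) give
\[
2\,|(\Xi,\hat RX)|/\mu\le b\|M\|_1 .
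\]
By the Hahn--Banach theorem, there is a traceless Hermitian $A$ such that $(\Xi,\hat RX)/\mu=\tr AM$ for all $\Xi$ in our space, and $2|\tr A\tilde M|\le b\|\tilde M\|_1$ for all traceless Hermitian $\tilde M$. Testing with differences of rank-one eigenprojectors shows that any two eigenvalues of $A$ differ by at most $b$. Put $\Phi=W^\dagger AW$ and $\Phi_j=\int S\Phi p_j\,d\tau$. Then
\begin{equation}\label{EL}
X_j=\lambda_j\Phi_j\quad(j\le N),\qquad \Phi'=i[X,\Phi].
\end{equation}

The main step is to show that $\Phi$ is constant. For $\alpha=1$, Eq.~\eqref{EL} is a matrix analog, on an interval, of the equation for traveling half-wave maps. Lenzmann and Schikorra~\cite{LS} proved that those waves are constant at or above a critical speed, and their theorem motivates this step.

Let $Y=X/S-\Phi/L$. Since $\Phi$ commutes with itself, $\Phi'=iS[Y,\Phi]$. Computing the commutator in an eigenbasis of $\Phi$ gives $\|\Phi'\|\le bS\|Y\|$. Therefore
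\begin{equation}\label{I}
I^2:=\int_0^1\frac{\|\Phi'\|^2}{S}\,d\tau\le b^2\sum_j\|Y_j\|^2<\infty,
\end{equation}
where $Y_j=\int SYp_j\,d\tau$. We have $Y_j=(\lambda_j-1/L)\Phi_j$ for $j\le N$, so that $Y_0=0$, and $Y_j=-\Phi_j/L$ for $j>N$.

For $j\ge1$, the increments $\lambda_{j+1}-\lambda_j=\alpha\lambda_j/(j+\epsilon)$ are positive, and their successive ratios are $(j+1)/(j+1+\epsilon)\le1$. Since $\lambda_1=1$ and $\epsilon\le1/L\le1$, this gives
\[
0\le\lambda_j-\frac1L\le\alpha+\frac{(j-1)\alpha}{1+\epsilon}=\frac{\alpha(j+\epsilon)}{2-\alpha}.
\]
For $j>N$, the right side also exceeds $1/L$. Hence, for all $j\ge1$,
\begin{equation}\label{Y}
\|Y_j\|\le\frac{\alpha(j+\epsilon)}{2-\alpha}\|\Phi_j\|
\le\frac{\alpha}{2-\alpha}\left(\sqrt{j(j+\epsilon)}+0.6\,\epsilon\right)\|\Phi_j\| .
\end{equation}
The last step uses $j+\epsilon-\sqrt{j(j+\epsilon)}=\epsilon/\big(1+\sqrt{j/(j+\epsilon)}\big)$.

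Both resulting terms are controlled by $I$. The polynomials satisfy $[\tau(1-\tau)Sp_j']'=-j(j+\epsilon)Sp_j$, so the $p_j'$ are orthogonal with weight $\tau(1-\tau)S$. Integration by parts, Bessel's inequality, and the bound $\tau(1-\tau)S^2\le Z^{-2}$ yield
\begin{equation}\label{Bessel}
\sum_{j\ge1}j(j+\epsilon)\|\Phi_j\|^2\le\int_0^1\tau(1-\tau)S\|\Phi'\|^2d\tau\le I^2/Z^2 .
\end{equation}
Moreover, Eq.~\eqref{EL} gives $\Phi(1)-\Phi(0)=i\sum_{j\le N}[X_j,\Phi_j]=0$. Wirtinger's inequality for periodic functions, in the variable $\int_0^\tau S$, then yields
\begin{equation}\label{Wirt}
\sum_{j\ge1}\|\Phi_j\|^2\le I^2/4\pi^2 .
\end{equation}
Combining Eqs.~\eqref{I}--\eqref{Wirt} with $0.6/2\pi<1/10$, we obtain $I\le(b/b_\alpha)I$. Thus $I=0$.

It follows that $X=SX_0$ and $W(1)=e^{-iX_0}$. By Lemma~1(ii), some $\psi\in\Theta(W(1))$ has $|\psi|_2\le\|X_0\|$. Consequently,
\[
\Lambda[X]\ge\min_{\chi\in\Theta(G)}\left\{L|\psi|_2^2+b|\chi-\psi|_1\right\}
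\ge\min_{\chi\in\Theta(G)}\mathcal H_b(\chi)=\mathcal H_b(\phi),
\]
where the last equality is Lemma~1(iii). This proves the Proposition.

To finish (a), note that $2\phi\cdot d\le w|d|_1$ for every zero-sum vector $d$. Hence
\[
L|\psi|_2^2\ge L|\phi|_2^2-2L\phi\cdot(\phi-\psi)\ge L|\phi|_2^2-Lw|\phi-\psi|_1 .
\]
So $\mathcal H(\phi)=L|\phi|_2^2$ when $Lw\le b_\alpha$. The bound $\Eo\le L|\phi|_2^2$ always holds, by Lemma~2 applied to the beta envelope. Finally, for $\alpha<1$, we have $\epsilon Z=2\pi/B(\epsilon/2,1/2)$, and therefore
\[
\frac{b_\alpha}{L}\ge\epsilon b_\alpha=\frac{2-\alpha}{\alpha}\left(\frac{B(\epsilon/2,1/2)}{2\pi}+\frac1{10}\right)^{-1}.
\]
The right side decreases with $\alpha$. It equals $3.209\ldots>\pi$ at $\alpha=1/2$ and $1.587\ldots>\pi/2$ at $\alpha=2/3$. This proves (a).

\textit{Optimal protocols for $1/f$ noise.---}Equation~\eqref{H} suggests generating a part $\psi$ of the gate with the beta envelope, and the rest with blocks that cancel static noise. We now construct blocks whose cost matches the coefficient $b_1=\pi$.

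For a path $\vec n$ on the unit sphere, define the error curve $\vec x=\int\vec n\times d\vec n$. We call $\vec n$ a \emph{block of angle} $\beta$ if its endpoints are at spherical distance $\beta$ and $\vec x$ is closed. After a rigid rotation, the block runs from $(0,1,0)$ to $(\sin\beta,\cos\beta,0)$. Then $q=\sigma_y(\vec n\cdot\vec\sigma)$ is a path of symmetric $SU(2)$ matrices from $1$ to $e^{-i\beta\sigma_z}$.

Let $q$ act on two magic basis vectors $e_a,e_{a'}$ and fix the other two. For $F=e^{-i\diag\chi}$, the symmetric path $Q=FqF$ advances $\chi$ to $\chi+\frac\beta2(e_a-e_{a'})$. Along it,
\begin{equation}\label{block}
X=-\tfrac12F^{-1}(\vec x\,'\cdot\vec\sigma)F,\qquad \int X=0,\qquad
\tr[X(\tau_1)X(\tau_2)]=\tfrac12\,\vec x\,'(\tau_1)\cdot\vec x\,'(\tau_2).
\end{equation}
By matching positive entries with negative ones, any zero-sum $d\in\mathbb R^4$ is a sum of at most three such increments, with $\sum\beta=|d|_1$.

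Blocks can be built by symmetry. Take a half path that starts at $(1,0,0)$ and ends at distance $\beta/2\le\pi/2$ from it. Suppose that its error curve starts at the origin and ends on the $x_1$ axis. Extend the path by $\vec n(-s)=\mathcal R\vec n(s)$, where $\mathcal R$ is the half turn about that axis. Then $\vec x(-s)=\mathcal R\vec x(s)$, so we obtain a block of angle $\beta$.

Let $u$ and $\eta$ be longitude and latitude, and put $\zeta=x_1+ix_2$. Then
\begin{equation}\label{dz}
d\zeta=-e^{iu}(i\,d\eta+\sin\eta\cos\eta\,du),\qquad dx_3=\cos^2\!\eta\,du .
\end{equation}
For small $\delta>0$, our half path has four legs.
\begin{enumerate}
\item Follow the equator from $u=0$ to $u_0=\ln(1/\delta)$. Here $\zeta=0$.
\item Follow the meridian up to $\eta=\delta^2$. Here $\zeta=O(\delta^2)$.
\item Return to $u=0$ along the spiral $\eta=\delta e^{-u}$. Equation~\eqref{dz} gives $\zeta=\delta e^{(i-1)u}+O(\delta^2)$, uniformly in $u$. At the end, $x_3=\int_0^{u_0}\sin^2\!\eta\,du=O(\delta^2)$. Thus $\vec x=(\delta,0,0)+O(\delta^2)$ and $\vec n=(\cos\delta,0,\sin\delta)$.
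\item Rotate $\vec n$ with the rotation vector $\vec\xi=(x_3\tan\delta,-x_2,-x_3)=O(\delta^2)$, evaluated at the end of leg~3. Since $\vec\xi\perp\vec n$, this adds $\vec\xi$ to $\vec x$ and places it exactly on the $x_1$ axis.
\end{enumerate}
The resulting block has angle $\beta=2\delta+O(\delta^2)$. By continuity in $\delta$, every small positive angle occurs. Since $|d\vec x|=|d\vec n|$, and $\mathcal R$ preserves $|\zeta|$, we get
\begin{equation}\label{area}
\oint|\zeta|\,|d\vec x|=2\delta+O(\delta^2u_0)=\beta+o(\beta).
\end{equation}

It remains to choose the speed along the block. For this we use the classical relation between Dirichlet energy and area~\cite{Douglas,Jost}. Parametrize the closed curve $\vec x$ smoothly by the unit circle, letting it rest on an arc at each corner and at its starting point. Contract it first to the $x_3$ axis by scaling $\zeta$, and then to a point along that axis. With smooth cutoffs, this defines a smooth map $\Sigma$ of the closed disk. Its area is at most the integral~\eqref{area}.

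Add a small positive multiple of the Euclidean metric to the metric induced by $\Sigma$. Every smooth Riemannian metric on the closed disk becomes conformally Euclidean under a smooth orientation-preserving diffeomorphism~\cite{Jost}. After this change of variables, $\iint|\nabla\Sigma|^2$ is at most twice the area of the perturbed metric. That area is arbitrarily close to the area of $\Sigma$.

Now map the disk conformally to the upper half-plane, sending an interior point of the starting arc to infinity. The real axis provides a timing of the block, with $\vec x\,'$ smooth and compactly supported. At $\alpha=1$, Eqs.~\eqref{Fourier} and~\eqref{block} give
\begin{equation}
\E=\frac14\int\frac{|\widehat{\vec x\,'}(\omega)|^2}{|\omega|}\,d\omega
\le\frac\pi2\iint|\nabla\Sigma|^2\le\pi\beta+o(\beta).
\end{equation}
The first inequality holds because the frequency integral is $2\pi$ times the Dirichlet energy of the harmonic extension of $\vec x$, which has the least energy among all extensions. This cost is unchanged when the block is shifted or compressed in time.

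Take a minimizing $\psi$ in Eq.~\eqref{H}. Split $\phi-\psi$ into finitely many small increments with $\sum\beta=|\phi-\psi|_1$. Place their blocks near distinct points of $(0,\tau_0)$, and generate $\psi$ by the beta envelope rescaled to $[\tau_0,1]$. The envelope costs $[L-\ln(1-\tau_0)]\,|\psi|_2^2$.

As the blocks are compressed, all cross terms tend to zero. Indeed, each block has zero mean and a fixed $L^1$ norm, and $R$ is continuous off the diagonal. Apply Lemma~2, and then let $\tau_0$ and the largest $\beta$ tend to zero. We obtain $\Eo\le L|\psi|_2^2+\pi|\phi-\psi|_1=\mathcal H(\phi)$, which matches the Proposition.

For $\SW^k$, convexity and symmetry allow us to take $\psi=\frac{\pi k'}4(1,1,1,-3)$. Then $\mathcal H=\frac{3\pi^2}4\min_{k'}\{Lk'^2+2|k-k'|\}$, with minimizer $k'=\min\{k,1/L\}$. Since $\mu=4P_0$, this gives Eq.~\eqref{main} and proves (b).

\textit{Comparison with the single pulse.---}Take $\alpha=1$, with the values $f_{\min}=10$~kHz and $T=10$~ns used in Ref.~\cite{KB}. Then $L\approx8.18$. The infimum~\eqref{main} is below the beta-pulse infidelity by a factor of about $4.4$ for $\SW$ and $2.3$ for $\sqrt{\SW}$. Both factors grow without bound as $f_{\min}T\to0$. For CNOT and $L\ge2$, the same calculation gives $\inf\langle\mathscr F\rangle=\frac{\pi^2}2\varkappa^2P_0(1-1/L)$.

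For $\alpha>1$, part (d) gives an optimal infidelity of order $\varkappa^2P_0(J_{\max}/\hbar)^{1-\alpha}$. Once $\Omega$ is large, this order is independent of $T$ and $f_{\min}$, subject to $L\ge1$. With local control, strong exchange is therefore an advantage even in stationary noise.

These are idealized limits. Our protocols approach Eq.~\eqref{main} by using ever faster rotations and stronger exchange. The lower bounds assume that the power law extends to all high frequencies. Appendix~D bounds the corrections from finite cutoffs.

\textit{Conclusions.---}To leading order in the noise~\eqref{R}, and with ideal local control, the beta envelope is optimal for every two-qubit gate when $\alpha\le1/2$. For $1/f$ noise, the exact optimum is given by Eq.~\eqref{H}, and the beta pulse is optimal for $\SW^k$, $0\le k\le1$, precisely when $k\le1/L$. For the other exponents, we have determined the order of the optimum. Its exact value for $1/2<\alpha<1$ and $Lw>b_\alpha$ remains open, as does the sharp constant in part (d).

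\appendix

\section*{Appendix A. Nonlocal phases and realization of paths}

\textit{Proof of Lemma 1.---}The set $\Theta(U)$ is nonempty because $\det U^TU=1$. It is a single orbit of the group generated by permutations and by translations through $\frac\pi2m$, where $m\in\mathbb Z^4$ has zero sum and entries of equal parity. This group preserves $\ell^1$ distances, which proves (i).

For (ii), let $U_s=e^{-isM}U$ and $Q_s=U_s^TU_s$. Then $Q_s^{-1}\partial_sQ_s=-iU_s^\dagger(M+M^T)U_s$. By Rellich's theorem, a real-analytic one-parameter family of unitary matrices has analytic eigenvalues and analytic orthonormal eigenvectors $v_a$~\cite{Kato}. Continuing the phases from $\psi$, we get
\[
\partial_s\psi_a=\tfrac12v_a^\dagger U_s^\dagger(M+M^T)U_sv_a .
\]
These are the diagonal entries of a traceless matrix of $p$-norm at most $\|M\|_p$. Thus $\sum_a\psi_a$ stays zero and $|\partial_s\psi|_p\le\|M\|_p$. Integration over $0\le s\le1$ proves (ii).

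For (iii), use the coordinates~\eqref{phi}. The translations become $\frac\pi2\mathbb Z^3$. Permutations of $\phi$ become permutations of $c$ combined with an even number of sign changes. An even, permutation-invariant function is therefore invariant under each separate sign change of $c$. If it is convex, it is nondecreasing in each $|c_a|$. Since $|c_a|\le\pi/4$, no translation can decrease it.

\textit{Proof of Lemma 2.---}Use the clock $s=\int_0^\tau(1+\|X\|)$, in which $\|dQ/ds\|\le2$. Divide its range into short equal steps $[s_l,s_{l+1}]$ of length $\Delta$. Suppose that we have reached $W_l$ with $W_l^TW_l=Q(s_l)$, starting from $W_0=1$.

The matrix $(W_l^T)^{-1}Q(s_{l+1})W_l^{-1}$ is symmetric, belongs to $SU(4)$, and is within $2\Delta$ of the identity. For small $\Delta$, it equals $e^{-2i\Delta h_l}$, where $h_l$ is real, symmetric, and traceless, with $\|h_l\|\le2$. Let $r_a$ and $v_a$ be the eigenvalues and real orthonormal eigenvectors of $h_l$. Then
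\[
h_l=\sum_a(r_{\max}-r_a)\left(\tfrac14-v_av_a^T\right).
\]
The terms commute, and their coefficients are nonnegative with sum $4r_{\max}\le8$. Consecutive pulses of the form~\eqref{h}, with amplitude $4r_{\max}$ in the clock $s$, therefore produce $e^{-i\Delta h_l}$ exactly within one step. The matrix $W_{l+1}=e^{-i\Delta h_l}W_l$ satisfies $W_{l+1}^TW_{l+1}=Q(s_{l+1})$. At the end, $W(1)e^{i\diag\phi}\in SO(4)$, so the protocol implements $G$.

The paths $Q_\Delta$ of these protocols are uniformly Lipschitz in $s$ and converge uniformly to $Q$ as $\Delta\to0$. Hence $Q_\Delta^{-1}dQ_\Delta/ds$ converges to $Q^{-1}dQ/ds$ in the weak-$*$ topology of $L^\infty$. Products of two such factors, taken at $s_1$ and $s_2$, then converge weak-$*$ on the square. Admissibility implies that $R(\tau(s_1),\tau(s_2))$ is integrable there. The costs therefore converge.

\section*{Appendix B. Three-pulse blocks for $\alpha\ne1$}

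We use the three-pulse SCROFULOUS geometry~\cite{Cummins}, with a nonuniform timing. Its half path first follows the equator from $(1,0,0)$ to $(0,1,0)$. It then applies the rotation vector $(y,0,-\pi/2)$, with $y\ge0$ and length $\ell=\sqrt{y^2+\pi^2/4}$. The error curve ends at $(y,0,0)$. By symmetry, we obtain a block with
\[
\cos\frac\beta2=\frac\pi2\,\frac{\sin\ell}{\ell}.
\]
As $\ell$ runs from $\pi/2$ to $\pi$, the angle $\beta$ runs from $0$ to $\pi$. The derivative of $\sin\ell/\ell$ is negative and bounded away from zero on this interval, so $y\le C\beta$. At most three such blocks generate $\phi$, since each increment has $\beta\le w\le\pi$.

The full error curve is the triangle
\[
(y,0,0)\to(0,0,-\pi/2)\to(0,0,\pi/2)\to(y,0,0).
\]
Cut its middle side at the origin, and traverse the four resulting segments in unit time each, with $0\le t\le4$. Every segment has one end at a vertex $(0,0,\mp\pi/2)$, reached at time $t_*=1$ or $3$. Fix $0<\nu\le1$. Let the fraction of the segment between that vertex and $\vec x(t)$ be $|t-t_*|^\nu$.

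\textit{Case of $1/2<\alpha<1$.---}Take $\nu=\max\{\beta/\pi,\epsilon\}$. The block is admissible because $2\nu>\epsilon$. For $|\omega|\ge1$, we have
\[
\left|\int_0^1\nu t^{\nu-1}e^{i\omega t}dt\right|\le C|\omega|^{-\nu},\qquad
\left|\int_0^1\nu t^{\nu-1}\sin\omega t\,dt\right|\le C\nu|\omega|^{-\nu},
\]
with absolute constants. To see this, split at $t=1/|\omega|$. Use $|e^{i\omega t}|=1$ or $|\sin\omega t|\le|\omega|t$ on the first part, and integrate the second by parts.

The component $x_3'$ consists of two pieces, each odd about its $t_*$, so the sine estimate applies to it. The component $x_1'$ carries the factor $y\le C\nu$, and $x_2'=0$. Thus $|\widehat{\vec x\,'}|\le C\nu|\omega|^{-\nu}$ for $|\omega|\ge1$. For $|\omega|\le1$, the same oddness and the zero mean of $x_1'$ give $|\widehat{\vec x\,'}|\le C\nu|\omega|$.

Compress the block to duration $1/3$. By Eq.~\eqref{Fourier}, its cost is at most
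\[
C\nu^2\left(1+\frac1{2\nu-\epsilon}\right)\le2C\nu .
\]
The cost of three consecutive blocks is at most three times the sum of their costs. Lemma~2 and $\epsilon\le1/L$ now give $\Eo\le C(|\phi|_1+1/L)$. Use this bound when $L|\phi|_1\ge1$, and the beta envelope otherwise. This proves the upper bound in (c).

For the lower bound, one of $|\psi|_1$ and $|\phi-\psi|_1$ is at least $|\phi|_1/2$. Also $|\psi|_2\ge|\psi|_1/2$, and $b_\alpha\ge1$ because $Z\ge2$. Hence $\mathcal H(\phi)\ge\frac1{16}\min\{L|\phi|_1^2,|\phi|_1\}$, which completes (c).

\textit{Case of $1<\alpha<2$.---}Here it suffices to compress a composite pulse. With $\nu=1$, the blocks give a bounded $X$ of zero mean that generates $\phi$. Compression by a factor $r\ge1$ multiplies its amplitude by $r$ and, by Eq.~\eqref{Fourier}, its cost by $r^{1-\alpha}$. Take $r$ to be a small fixed multiple of $\Omega$, and apply Lemma~2. This proves the upper bound in (d), and $\Omega\to\infty$ gives $\Eo=0$.

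\section*{Appendix C. Lower bound at bounded exchange for $\alpha>1$}

We average the protocol over the time $\delta=1/\Omega\le1$ and apply the $1/f$ bound to the average. In this Appendix, $C$ depends only on $\alpha$. Extend $X$ by zero and $Q$ by constants outside $[0,1]$. We have $\|X\|\le\Omega$ and $\|Q'\|\le2\Omega$. Since $|\widehat S|\le1$, $\alpha>1$, and $L\ge1$, Eq.~\eqref{Fourier} gives
\begin{equation}\label{C1}
\int(1+|\omega|)^{-\alpha}\|\widehat X\|^2d\omega\le C\E,\qquad \E=\E[X].\tag{C1}
\end{equation}

Put $N_r(\tau)=\int_\tau^{\tau+r}X$. For $0\le r\le\delta$, its Fourier transform has norm at most $\min\{\delta,2/|\omega|\}\|\widehat X\|$. Hence $\int\|N_r\|^2d\tau\le C\delta^{2-\alpha}\E$. Integration by parts in Eq.~\eqref{WQ} gives
\[
Q(\tau+r)-Q(\tau)=-2iQ(\tau+r)N_r(\tau)+2i\int_0^rQ'(\tau+s)N_s(\tau)\,ds .
\]
Since $\Omega\delta=1$, it follows that
\begin{equation}\label{C2}
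\int\|Q(\tau+r)-Q(\tau)\|^2d\tau\le C\delta^{2-\alpha}\E\qquad(|r|\le\delta).\tag{C2}
\end{equation}

Let $\bar X(\tau)$ and $\bar Q(\tau)$ be the averages over $[\tau,\tau+\delta]$. For fixed $\tau$, put $q(s)=Q(s)-\bar Q(\tau)$. By Eq.~\eqref{WQ}, we have $Q'=-i(X^TQ+QX)$, $X=\frac i2Q^{-1}Q'$, and $X^T=\frac i2Q'Q^{-1}$. Therefore
\begin{align*}
\rho(\tau)&:=\bar Q'+i(\bar X^T\bar Q+\bar Q\bar X)
=\frac1{2\delta}\int_\tau^{\tau+\delta}\left(q'Q^{-1}q+qQ^{-1}q'\right)ds\\
&=\frac1{2\delta}\left(\Big[qQ^{-1}q\Big]_\tau^{\tau+\delta}-\int_\tau^{\tau+\delta}q\,(Q^{-1})'q\,ds\right).
\end{align*}
The last expression is quadratic in $q$. Jensen's inequality and Eq.~\eqref{C2} thus give $\int\|\rho\|\,d\tau\le C\delta^{1-\alpha}\E$.

Solve $g'=-ig\bar X$ with $g(-1)=1$. The derivative of $(g^T)^{-1}\bar Qg^{-1}$ is $(g^T)^{-1}\rho\,g^{-1}$. Since $\bar Q(-1)=1$ and $\bar Q(1)=Q(1)$, we obtain
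\begin{equation}\label{C3}
\|Q(1)-g(1)^Tg(1)\|\le C\delta^{1-\alpha}\E .\tag{C3}
\end{equation}

Now rescale $[-1,1]$ to $[0,1]$, and apply the Proposition to $\bar X$ and the gate $g(1)$, using the logarithmic kernel with $L=1$. Let $\bar\phi$ be the vector~\eqref{phi} of this gate. After multiplication by a smooth cutoff equal to one on the relevant time differences, the kernel has Fourier transform $O((1+|\omega|)^{-1})$. Also $\|\widehat{\bar X}\|\le\min\{1,2/(\delta|\omega|)\}\|\widehat X\|$. By Eq.~\eqref{C1},
\begin{equation}\label{C4}
\min_\psi\left\{|\psi|_2^2+\pi|\bar\phi-\psi|_1\right\}
\le C\int\frac{\|\widehat{\bar X}\|^2}{1+|\omega|}\,d\omega\le C\delta^{1-\alpha}\E .\tag{C4}
\end{equation}

Suppose that $\Omega^{\alpha-1}\E\to0$ along a sequence of protocols for $G$, with any $\Omega\ge1$ and $L\ge1$. Equation~\eqref{C4} forces $\bar\phi\to0$, so $g(1)^Tg(1)$ approaches $\{1,-1\}$. By Eq.~\eqref{C3}, so does $Q(1)$. But $Q(1)$ is conjugate to $\pm e^{-2i\diag\phi}$. Thus $0\in\Theta(G)$, and Lemma~1(iii), applied to the norm, gives $\phi=0$. This contradiction proves the lower bound in (d).

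\section*{Appendix D. Finite frequency cutoffs}

Let $\E_{\rm cut}$ be the cost for the full fluctuator kernel, Eq.~(7) of Ref.~\cite{KB}. For $\theta\le1$, $L\ge1$, and $J\le J_{\max}$, we have
\[
|\E_{\rm cut}[X]-\E[X]|\le C_\alpha\left(\theta^{2-\alpha}\E[X]+\frac{\Omega^2}{(f_{\max}T)^\alpha}\right).
\]
Indeed, after division by $\mu$, the two kernels differ by two terms. With $r=\tau_1-\tau_2$, the first is $\theta^{2-\alpha}|r|$ times an entire function of $\theta|r|$. After a smooth cutoff, its Fourier transform is $O(\theta^{2-\alpha}/(1+\omega^2))$. Equation~\eqref{Fourier} bounds $\int(1+\omega^2)^{-1}\|\widehat X\|^2d\omega$ by $C_\alpha\E[X]$, which gives the first correction. The second term contains $f_{\max}$ and has $L^1$ norm $O((f_{\max}T)^{-\alpha})$ in $r$. Young's inequality and $\|X\|\le\Omega$ give the second correction.

\end{document}
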